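# Modulus Scattering Networks Attain the Maximal Separation Capacity on Low-Dimensional Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when scattering networks with the modulus nonlinearity attain the largest separation capacity that their size permits. The depth and the intrinsic dimension of the data are arbitrary, and all layers share the same $L$ band-pass filters. Without pooling, this maximum is attainable if and only if, in every frequency band, (i) the spectrum of the data is not confined to a coset of a proper subgroup, and (ii) the data do not concentrate on a line. Under these conditions almost every filter bank is optimal, for every output filter, and the $n$th layer contributes a fixed multiple of $L^n$ to the capacity, even if the dataset is a curve. We also show that the maximum can be reached by changing only the phases of a given frame, and that unmodified Cauchy and Morse wavelets reach it on signals that are sparse in a generic dictionary.

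## 1 Introduction

Signals in classification tasks often have far fewer degrees of freedom than samples. A feature extractor that feeds a linear classifier must then spread a low-dimensional set over many linear dimensions. Cover's separation capacity [2], extended to low-dimensional sets in [6], measures how well it does so.

Häberle and Bölcskei [8] ask which filters maximize the separation capacity of a scattering network [10, 15] on a given dataset. For monomial nonlinearities, they prove upper bounds at every depth and lower bounds for the first layer. These suggest two design criteria: avoid cosets of proper subgroups in frequency, and keep certain data-dependent matrices well-conditioned. For full-dimensional inputs, they analyze single nodes with non-polynomial nonlinearities in [7, Theorem 4.14] and recommend such nonlinearities. We answer their question for the modulus, the nonlinearity of Mallat's original construction [10].

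Our main result is an exact formula. Consider a network of depth $n_{\mathrm d}$ with output filter $\chi$ and $L$ band-pass filters in prescribed frequency bands. If the data satisfy conditions (i) and (ii) of the abstract, then for almost every choice of filters,

$$
\mathcal{SC}^s(\Phi)=\mathcal{SC}^s(f\mapsto f*\chi)+2\,\bigl|\operatorname{supp}\widehat\chi\cup(-\operatorname{supp}\widehat\chi)\bigr|\,\bigl(L+L^2+\dots+L^{n_{\mathrm d}}\bigr).
$$

No filters do better. Without pooling, both conditions are also necessary for the nonlinear layers to reach their maximum (Theorem 3.6). The coset criterion of [8] thus becomes part of an exact characterization, and conditioning plays no role. The formula also holds within the frames that have prescribed magnitude responses (Theorem 3.8), and for fixed classical wavelets on generic linear images of a dataset (Theorem 3.9). For finite datasets, we show that every minor of the matrix of scattering coefficients is nonzero (Theorem 3.5).

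The difficulty is weight sharing. Nguyen and Hein [11] obtain linearly independent features in convolutional networks by choosing the weights layer by layer, and the invariant memorizing networks of [3] are constructed for the given data. The capacity formula for invariant readouts in [4] assumes general position. In a scattering network, exponentially many neurons depend on a fixed number of parameters, and general position is what has to be proved. We treat the network as a tower of nested square roots and show that the tower has the largest possible degree. The independence of square roots is classical [1, 9], and finding a new ramified prime at each level of a tower is the method of Odoni [12] and Stoll [13] for iterated polynomials. Complex singularities were used to separate the neurons of deep networks in [5, 14]. The step specific to this paper is to choose the signs of the earlier square roots so that only the children of one node can ramify. This reduces all depths to a single local computation.

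Section 2 relates the separation capacity of general feature extractors to towers of square roots. Section 3 applies this to scattering networks, treating in turn finite datasets, rectifiable sets, tight frames, and wavelets. Appendix A contains an arithmetic lemma.

**Notation.** We write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure and identify $\mathbb C$ with $\mathbb R^2$. Let $G=\mathbb Z/M\mathbb Z$ with $M\ge3$, and $e_\omega(x)=e^{2\pi i\omega x/M}$. The Fourier transform and convolution are normalized so that $f=\sum_\omega\widehat f(\omega)e_\omega$ and $\widehat{f*g}=\widehat f\,\widehat g$. This normalization does not affect capacities. A set $T\subseteq G$ is *aperiodic* if it is not contained in a coset of a proper subgroup. In that case $|T|\ge2$, and for $\omega\in T$ the set $T-\omega$ generates $G$, so the characters $e_\theta$, $\theta\in T-\omega$, separate the points of $G$. A *power series ring* is a ring of formal power series over $\mathbb C$ in finitely many variables. It has unique factorization, and its units are squares. All ring homomorphisms are $\mathbb C$-linear.

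## 2 Separation capacity computations with nested square roots

This section provides two general tools. The first reduces the capacity of a parametrized feature extractor to a rank condition on finite tuples. The second verifies such conditions when the features are nested square roots.

By a *dataset* we mean an $\mathcal H^s$-measurable set $E\subseteq\mathbb R^D$ on which $\mathcal H^s$ is nonzero and $\sigma$-finite. Every countably $\mathcal H^s$-rectifiable set of positive measure is a dataset.

**Definition 2.1** ($s$-separation capacity, [6]). Let $\Phi\colon E\to\mathbb R^{D'}$. A dichotomy of points of $E$ is *$\Phi$-separable* if some linear functional of $\Phi$ is positive on one class and negative on the other. The capacity $\mathcal{SC}^s(\Phi)$ is the largest $N$ such that almost every tuple in $E^N$ has at least $2^{N-1}$ separable dichotomies. It is zero if no such $N$ exists.

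For measurable $\Phi$, it is shown in [6] (see also [8, Eq. (2.2)]) that

$$
\mathcal{SC}^s(\Phi)=2\min_{E'\subseteq E,\ \mathcal H^s(E')>0}\dim_{\mathbb R}\operatorname{span}_{\mathbb R}\Phi(E'), \tag{2.1}
$$

where $E'$ ranges over measurable sets.

Let $\nu_\vartheta\colon\mathbb R^D\to\mathbb R^J$ depend on a parameter $\vartheta$ in a Euclidean space, with $\nu_\vartheta(f)$ jointly continuous. Set $N=D+J$. We call $F=(f_1,\dots,f_N)$ *regular* if, for almost every $\vartheta$,

$$
\operatorname{rank}\bigl(f_i,\nu_\vartheta(f_i)\bigr)_{i=1}^N=\operatorname{rank}(f_i)_{i=1}^N+J. \tag{2.2}
$$

**Lemma 2.2.** Suppose that, for every $E'\subseteq E$ of positive measure, the regular tuples in $(E')^N$ have positive measure. Then, for almost every $\vartheta$ and all linear maps $R_0$ on $\mathbb R^D$ and $R_1$ on $\mathbb R^J$,

$$
\mathcal{SC}^s\bigl(f\mapsto(R_0f,R_1\nu_\vartheta(f))\bigr)=\mathcal{SC}^s(R_0)+2\operatorname{rank}R_1 .
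$$

*Proof.* The pairs $(\vartheta,F)$ violating (2.2) form a Borel set. By Tonelli's theorem, the set of regular tuples is measurable, and for almost every $\vartheta$, almost every regular tuple satisfies (2.2). Fix such a $\vartheta$ and a set $E'$ of positive measure. Some tuple in $(E')^N$ satisfies (2.2). The span of $\{(f,\nu_\vartheta(f)):f\in E'\}$ therefore contains $\{0\}\times\mathbb R^J$, and so it equals $\operatorname{span}(E')\times\mathbb R^J$. Apply $R_0\times R_1$ and use (2.1). ∎

Next, let $S$ be a commutative $\mathbb C$-algebra and consider

$$
\mathcal A=S[u_1,\dots,u_n]/(u_1^2-r_1,\dots,u_n^2-r_n),\qquad r_j\in S[u_1,\dots,u_{j-1}].
$$

We call the $r_j$ *radicands*. The algebra $\mathcal A$ is a free $S$-module whose basis is the set of squarefree monomials in the $u_j$. A *multilinear polynomial* $P$ is a complex linear combination of these monomials. Its *norm* $\operatorname{Nm}(P)\in S$ is the determinant of multiplication by $P$ on $\mathcal A$.

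**Lemma 2.3.** Let $P$ be a nonzero multilinear polynomial.

(a) If $\varphi\colon S\to K$ is a homomorphism into a field and $\mathcal A\otimes_SK$ is a field, then $\varphi(\operatorname{Nm}P)\ne0$.

(b) If $\psi\colon\mathcal A\to\mathbb C$ is a homomorphism with $\psi(\operatorname{Nm}P)\ne0$, then $\psi(P)\neq0$.

*Proof.* The squarefree monomials remain a basis after a change of scalars. In (a), $P$ is therefore a nonzero element of a field, so multiplication by $P$ is invertible. In (b), $\psi$ factors through $\mathcal A\otimes_S\mathbb C$, where multiplication by $P$ has nonzero determinant. Hence $P$ is a unit there. ∎

We will verify the hypothesis of (a) with the quadratic case of Kummer theory.

**Lemma 2.4** ([9, Chapter VI, §8]). Let $K$ be a field of characteristic zero and $r_1,\dots,r_n\in K$. If $\prod_{j\in I}r_j$ is not a square in $K$ for any nonempty $I$, then $K[u_1,\dots,u_n]/(u_j^2-r_j)_j$ is a field.

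## 3 Application: Separation capacity of modulus scattering networks

### 3.1 Scattering network theory

Fix a filter bank $\{g_\lambda\}_{\lambda\in\Lambda}\subset\mathbb C^G$ with $|\Lambda|=L$, an output filter $\chi\in\mathbb C^G$, and a depth $n_{\mathrm d}\ge1$. Let $\mathcal Q=\bigcup_{n=1}^{n_{\mathrm d}}\Lambda^n$ be the set of paths, so that $|\mathcal Q|=L+\dots+L^{n_{\mathrm d}}$. Set

$$
U[\lambda]f=|f*g_\lambda|,\qquad U[(\lambda_1,\dots,\lambda_n)]=U[\lambda_n]\cdots U[\lambda_1].
$$

The scattering network is $\Phi=(\Phi^0,\Phi^+)$, where

$$
\Phi^0(f)=f*\chi,\qquad \Phi^+(f)=\bigl((U[q]f)*\chi\bigr)_{q\in\mathcal Q}.
$$

The filters generate a frame when $|\widehat\chi|^2+\sum_\lambda|\widehat{g_\lambda}|^2>0$, and a tight frame when this sum is a positive constant. Our proofs need neither property.

**Upper bound on $\mathcal{SC}^s(\Phi)$.** The signals $U[q]f$ are real. On real signals, convolution with $\chi$ has real rank

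$$
\kappa=\bigl|\operatorname{supp}\widehat\chi\cup(-\operatorname{supp}\widehat\chi)\bigr| .
$$

The case $\kappa=M$ means that there is no pooling, and global averaging has $\kappa=1$. By (2.1), on every dataset,

$$
\mathcal{SC}^s(\Phi^+)\le2\kappa|\mathcal Q|,\qquad \mathcal{SC}^s(\Phi)\le\mathcal{SC}^s(\Phi^0)+2\kappa|\mathcal Q|. \tag{3.1}
$$

We say that the network has *full capacity* on $E$ if both bounds are equalities for every depth and every $\chi$. We use the same term for $\Phi\circ\Xi$, where $\Xi$ is a linear map applied to the input.

**The network as a tower of square roots.** Fix a number $N$ of inputs. Let $S$ be the polynomial ring in variables $a_{\lambda,\omega}$, $b_{\lambda,\omega}$ and in the entries of signals $f_i,f_i'$, $1\le i\le N$. Define

$$
A_{\lambda,x}(u)=\sum_\omega a_{\lambda,\omega}\widehat u(\omega)e_\omega(x),\qquad B_{\lambda,x}(u)=\sum_\omega b_{\lambda,\omega}\widehat u(-\omega)e_{-\omega}(x),
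$$

and $Q_{\lambda,x}=A_{\lambda,x}B_{\lambda,x}$. A *node* of layer $n$ is a pair $v=(i,q)$ with $q\in\Lambda^n$. It carries $M$ unknowns $u_v(x)$, called *neurons*. Let $\mathcal A$ be the $S$-algebra defined by

$$
u_{i,\lambda}(x)^2=A_{\lambda,x}(f_i)\,B_{\lambda,x}(f_i'),\qquad u_{i,(q,\lambda)}(x)^2=Q_{\lambda,x}(u_{i,q}). \tag{3.2}
$$

If $a_{\lambda,\omega}=\widehat{g_\lambda}(\omega)$, $b=\overline a$, and $f_i'=\overline{f_i}$, then the actual values $u_{i,q}=U[q]f_i$ solve (3.2). They thus define a homomorphism $\mathcal A\to\mathbb C$.

Give $a$ and $b$ degree one, the inputs degree zero, and the neurons of layer $n$ degree $n$. Then (3.2) is homogeneous. A *test polynomial* is a nonzero multilinear polynomial in the neurons that is homogeneous for this grading. Its norm is homogeneous in $(a,b)$, since it is the determinant of a homogeneous endomorphism of a graded free module.

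Suppose now that the filters and a real-linear input map $\Xi\colon\mathbb R^D\to\mathbb C^G$ depend continuously on a Euclidean parameter $\vartheta$. Before Section 3.5, $\Xi$ is the identity. A tuple $(f_1,\dots,f_N)$ is *free* if each test polynomial, of any depth, is nonzero at $u_{i,q}=U[q]\Xi f_i$ for almost every $\vartheta$.

**Lemma 3.1.** Suppose that, for every $N$ and every $E'\subseteq E$ of positive measure, $(E')^N$ contains a set of free tuples of positive measure. Then $\Phi\circ\Xi$ has full capacity on $E$ for almost every $\vartheta$.

*Proof.* There are countably many depths, so we may fix one. Let $\nu_\vartheta(f)=(U[q]\Xi f)_{q\in\mathcal Q}$, $J=M|\mathcal Q|$, and $N=D+J$. By Lemma 2.2, it suffices to show that free tuples are regular.

Choose a largest nonzero minor of the matrix with rows $f_i$. Border it with $J$ further rows and with all $J$ neuron columns. The resulting determinant is multilinear and homogeneous in the neurons. It is not the zero polynomial, because a monomial matching the new rows to the neuron columns has the chosen minor as its coefficient, up to sign. It is thus a test polynomial, and (2.2) holds whenever it does not vanish. ∎

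The next lemma allows us to examine one node at a time.

**Lemma 3.2** (Local criterion). Let $S\to K$ be a homomorphism into a field. Then $\mathcal A\otimes_SK$ is a field if the following two conditions hold.

(a) No nonempty product of first-layer radicands is a square in $K$.

(b) For every $n\ge1$, every node $w$ of layer $n$, and every nonempty $I\subseteq\Lambda\times G$, there are a power series ring $O$, an embedding $K\to\operatorname{Frac}O$ taking the image of $S$ into $O$, and a solution of (3.2) in $O$ up to layer $n$, such that

- all $Q_{\lambda,x}(u_v)$ with $v\neq w$ in layer $n$ are units, and
- $\prod_{(\lambda,x)\in I}Q_{\lambda,x}(u_w)$ is not a square in $O$.

*Proof.* Let $K_n$ be the $K$-algebra defined by the first $n$ layers. By (a) and Lemma 2.4, $K_1$ is a field. Suppose that $K_n$ is a field and that a nonempty product of radicands of layer $n+1$ is a square in $K_n$. Write it as $\prod_v\prod_{(\lambda,x)\in I_v}Q_{\lambda,x}(u_v)$, and choose $w$ with $I_w\ne\emptyset$.

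The solution provided by (b) for $(w,I_w)$ defines a homomorphism $K_n\to\operatorname{Frac}O$. The factors with $v\neq w$ become units of $O$, hence squares. The remaining product is then a square in $\operatorname{Frac}O$, and so in $O$ by unique factorization. This contradicts (b). By Lemma 2.4, $K_{n+1}$ is a field. ∎

### 3.2 Finite datasets

We apply Lemma 3.2 near filters that pass a single frequency. There, the solution of (3.2) at each node is close to a constant times a sign pattern, and we are free to choose the pattern. The following lemma treats the distinguished node $w$, whose last filter is $\lambda_*$. All earlier layers enter only through the units $\eta_\theta,\eta_\theta'$.

**Lemma 3.3** (One node). Let $T_\lambda\subseteq G\setminus\{0\}$, $\lambda\in\Lambda$, be aperiodic. Let $\lambda_*\in\Lambda$ and $\emptyset\ne I\subseteq\Lambda\times G$. There are frequencies $\omega_\lambda\in T_\lambda$ and a pattern $\sigma\in\{\pm1\}^G$ with the following property.

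Put $\omega_0=\omega_{\lambda_*}$ and $\Delta=(T_{\lambda_*}-\omega_0)\setminus\{0\}$. Consider the power series ring in the variables $X_\theta,Y_\theta$ for $\theta\in\Delta$, and $a_{\lambda,\omega},b_{\lambda,\omega}$ for $\lambda\ne\lambda_*$, $\omega\in T_\lambda\setminus\{\omega_\lambda\}$. For arbitrary units $\eta_\theta,\eta'_\theta$, set

$$
a_{\lambda,\omega_\lambda}=b_{\lambda,\omega_\lambda}=1,\qquad a_{\lambda_*,\omega_0+\theta}=\eta_\theta X_\theta,\qquad b_{\lambda_*,\omega_0+\theta}=\eta'_\theta Y_\theta,
$$

and $a_{\lambda,\omega}=b_{\lambda,\omega}=0$ for $\omega\notin T_\lambda$. Then $\prod_{(\lambda,x)\in I}Q_{\lambda,x}(u)$ is not a square, where

$$
u=\sigma\cdot\Bigl(1+\sum_{\theta\in\Delta}X_\theta e_\theta\Bigr)^{1/2}\Bigl(1+\sum_{\theta\in\Delta}Y_\theta e_{-\theta}\Bigr)^{1/2}. \tag{3.3}
$$

*Proof.* Substitutions map squares to squares. It therefore suffices to find, after a substitution, a prime that divides exactly one of the factors $A_{\lambda,x}(u)$, $B_{\lambda,x}(u)$, $(\lambda,x)\in I$, and divides it only once. We use throughout that $\binom{1/2}{j}$ and $\binom{-1/2}{j}$ are nonzero for all $j\ge0$.

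**Case 1: $\lambda_*$ does not occur in $I$.** Take $\sigma=1$ and any $\omega_0\in T_{\lambda_*}$. Enumerate $\Delta=\{\theta_0,\theta_1,\dots\}$ and substitute $Y_\theta=0$, $X_{\theta_j}=t^{M^j}$.

Before the latter substitution, $\widehat u(\omega)$ contains exactly the monomials $X^\alpha$ with $\sum_j\alpha_j\theta_j=\omega$. Such $\alpha$ exist because $\Delta$ generates $G$. Any of them that minimizes $\sum_j\alpha_jM^j$ has all $\alpha_j<M$. By the uniqueness of base-$M$ expansions, the series $\widehat u(\omega)\in\mathbb C[[t]]$ are nonzero and have pairwise distinct orders.

Fix $(\lambda,x)\in I$. Let $\omega_1\in T_\lambda$ minimize the order of $\widehat u(\omega_1)$, and choose $\omega_\lambda\ne\omega_1$. The remaining $\omega_{\lambda'}$ are arbitrary. Then $a_{\lambda,\omega_1}$ is a variable, and

$$
A_{\lambda,x'}(u)=\widehat u(\omega_1)e_{\omega_1}(x')\,(a_{\lambda,\omega_1}+r_{x'}),\qquad r_{x'}=\sum_{\omega\in T_\lambda\setminus\{\omega_1\}}a_{\lambda,\omega}\frac{\widehat u(\omega)}{\widehat u(\omega_1)}e_{\omega-\omega_1}(x').
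$$

Each $r_{x'}$ is a power series divisible by $t$, and aperiodicity gives $r_{x'}\ne r_x$ for $x'\ne x$. All other factors are nonzero and do not involve $a_{\lambda,\omega_1}$. Hence $a_{\lambda,\omega_1}+r_x$ is the required prime.

**Case 2: $(\lambda_*,x)\in I$ for some $x$.** Lemma A.1 provides $\omega_0,\omega_0+\delta\in T_{\lambda_*}$, a divisor $m$ of $M$, and an integer $k$ such that

$$
\gcd(\delta,m)=1,\qquad \omega_0\equiv k\delta\pmod m,\qquad 1\le k<m/2,
$$

and such that $\delta$ has order $m$ in $G$ if $M=2m$. The other $\omega_\lambda$ are arbitrary.

*Step 1: The sign pattern.* If $M\ne2m$, take $\sigma=1-2\cdot\mathbf 1_{(M/m)G}$ and $\Delta'=\Delta\setminus\{\delta\}$. Then $\widehat\sigma=\mathbf 1_{\{0\}}-\frac{2m}{M}\mathbf 1_{mG}$ has support exactly $mG$.

If $M=2m$, take $\sigma=e_\nu$ with $\nu=\omega_0-k\delta\in\{0,m\}$. Let $\Delta'$ consist of one element of $\Delta$ outside the index-two subgroup $\langle\delta\rangle$.

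In both cases $\{\delta\}\cup\Delta'$ generates $G$. Set all variables to zero except $X=X_\delta$, $Y=Y_\delta$, and $X_\theta$ for $\theta\in\Delta'$.

Say that $h\in\mathbb C[[X,Y]]$ has *type* $l\in\{0,\dots,m-1\}$ if the coefficient of $X^\alpha Y^\beta$ in $h$ is nonzero exactly when $\alpha-\beta\equiv l\pmod m$. When all $X_\theta$, $\theta\in\Delta'$, vanish,

$$
\widehat u(\omega)=\sum_{\alpha,\beta\ge0}\binom{1/2}{\alpha}\binom{1/2}{\beta}\,\widehat\sigma\bigl(\omega-(\alpha-\beta)\delta\bigr)X^\alpha Y^\beta. \tag{3.4}
$$

For $\omega=\omega_0,\ \omega_0+\delta,\ -\omega_0,\ -\omega_0-\delta$, this series has type $k,\ k+1,\ m-k,\ m-k-1$, respectively. It has a type for every other $\omega$ as well, unless $M=2m$ and $\omega\notin\nu+\langle\delta\rangle$.

In that exceptional case, $\Delta'=\{\theta\}$ and $\widehat u(\omega)$ is divisible by $X_\theta$. Its coefficient of $X_\theta$ is the $\omega$th Fourier coefficient of

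$$
\tfrac12e_{\nu+\theta}\,(1+Xe_\delta)^{-1/2}(1+Ye_{-\delta})^{1/2}.
$$

This coefficient has a type, because $\omega\in\nu+\theta+\langle\delta\rangle$.

*Step 2: The prime.* Put $W=k(m-k)$ and substitute

$$
X=\xi\,t^{m-k},\qquad Y=t^k,\qquad X_\theta=t^{W+1}z_\theta\quad(\theta\in\Delta').
$$

Every monomial in a series $h$ of type $l$ is a multiple of $X^l$ or of $Y^{m-l}$, and its exponent of $t$ is congruent to $-kl$ modulo $m$. The exponents of $t$ in $X^l$ and $Y^{m-l}$ differ by $m(l-k)$. Thus

$$
h=t^{d_l}H(\xi,t^m),\qquad d_l=\min\{l(m-k),\,(m-l)k\}, \tag{3.5}
$$

where $H$ is a power series in its second argument with coefficients in $\mathbb C[\xi]$. If $l\ne k$, then $H(\xi,0)$ is a nonzero monomial. If $l=k$, then $d_l=W$ and $H(\xi,0)=\gamma\xi^k+\gamma'$ with $\gamma\gamma'\ne0$. The roots of this binomial are nonzero and simple.

Let $\xi_0$ be a root of the binomial belonging to $\widehat u(\omega_0)$. We work in $\mathbb C[[t,\xi-\xi_0,z]]$. For every $x'\in G$,

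$$
e_{-\omega_0}(x')A_{\lambda_*,x'}(u)=\widehat u(\omega_0)+\sum_{\theta\in\{\delta\}\cup\Delta'}\eta_\theta X_\theta\,\widehat u(\omega_0+\theta)\,e_\theta(x'). \tag{3.6}
$$

The term $\theta=\delta$ has order $(m-k)+d_{k+1}=W+m-2k>W$ in $t$. The other terms of the sum also have order greater than $W$. Hence (3.6) equals $t^W(\gamma\xi^k+\gamma'+t\,(\cdots))$. By the formal implicit function theorem,

$$
A_{\lambda_*,x}(u)=t^W\cdot(\text{unit})\cdot\bigl(\xi-\xi_*(t,z)\bigr)
$$

for a power series $\xi_*$ with constant term $\xi_0$. The prime $\xi-\xi_*$ divides this factor exactly once.

Let $\pi$ be the substitution $\xi=\xi_*(t,z)$, and let $\pi_0$ be $\pi$ followed by $z=0$. It remains to show that $\pi$ annihilates no other factor.

*Step 3: If $h$ has a type, then $\pi_0(h)\ne0$.* For type $l\ne k$, (3.5) shows that $\pi_0(h)$ has order exactly $d_l$, since $\xi_0\ne0$.

Suppose that $h$ has type $k$ and $\pi_0(h)=0$. Then $\xi_0$ is a simple root of $H(\xi,0)$, and $\xi_*(t,0)$ solves $H(\xi,t^m)=0$. Uniqueness in the implicit function theorem forces $\xi_*(t,0)\in\mathbb C[[t^m]]$. By (3.5), $\pi_0(\widehat u(\omega_0))$ then lies in $t^W\mathbb C[[t^m]]$. On the other hand, applying $\pi_0$ to (3.6) with $x'=x$ gives

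$$
\pi_0(\widehat u(\omega_0))=-e_\delta(x)\,\pi_0\bigl(\eta_\delta X\,\widehat u(\omega_0+\delta)\bigr).
$$

The right-hand side has order exactly $W+m-2k$. As $0<m-2k<m$, this is a contradiction.

Together with Step 1, we obtain for every $\omega\in G$ that

$$
\pi(\widehat u(\omega))\ne0,\qquad\text{and}\qquad \pi_0(\widehat u(\omega))\ne0\ \text{ if }M\ne2m. \tag{3.7}
$$

*Step 4: The other factors.* For $\lambda\ne\lambda_*$, we have $Q_{\lambda,x'}(u)=\widehat u(\omega_\lambda)\widehat u(-\omega_\lambda)$, whose image under $\pi$ is nonzero by (3.7). Next,

$$
e_{\omega_0}(x')B_{\lambda_*,x'}(u)=\widehat u(-\omega_0)+\eta'_\delta Y\,\widehat u(-\omega_0-\delta)\,e_{-\delta}(x').
$$

Under $\pi_0$, the first term has order exactly $d_{m-k}=k^2$. The second has order at least $k+d_{m-k-1}=k^2+2k$. Their sum is therefore nonzero.

Finally, let $x'\ne x$. Subtracting (3.6) at $x$ from (3.6) at $x'$ gives

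$$
e_{-\omega_0}(x')\,\pi\bigl(A_{\lambda_*,x'}(u)\bigr)=\sum_{\theta\in\{\delta\}\cup\Delta'}\pi\bigl(\eta_\theta X_\theta\,\widehat u(\omega_0+\theta)\bigr)\bigl(e_\theta(x')-e_\theta(x)\bigr).
$$

If $e_\delta(x')\ne e_\delta(x)$, the sum is nonzero at $z=0$. Otherwise, $e_\theta(x')\ne e_\theta(x)$ for some $\theta\in\Delta'$. If $M\ne2m$, the derivative of the sum with respect to $z_\theta$ at $z=0$ is then nonzero by (3.7). If $M=2m$, only one term remains, and it is nonzero by (3.7). This completes the proof. ∎

We can now treat the whole network.

**Proposition 3.4.** Let $T_\lambda\subseteq G\setminus\{0\}$ be aperiodic. Let $f_i,f_i'\in\mathbb C^G$ be such that, for every $\lambda$,

- (A1) $\widehat{f_i}(\omega)\ne0$ and $\widehat{f_i'}(-\omega)\ne0$ for all $i$ and all $\omega\in T_\lambda$;
- (A2) the $NM$ vectors $(\widehat{f_i}(\omega)e_\omega(x))_{\omega\in T_\lambda}$, indexed by $(i,x)$, are pairwise non-proportional.

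Let $K$ be the field of rational functions in $a_{\lambda,\omega},b_{\lambda,\omega}$, $\omega\in T_\lambda$, and set all other filter coefficients to zero. Then $\mathcal A\otimes_SK$ is a field at every depth.

*Proof.* We check the conditions of Lemma 3.2. The $A_{\lambda,x}(f_i)$ are pairwise non-proportional linear forms in $a$, and the $B_{\lambda,x}(f_i')$ are nonzero linear forms in $b$. This gives (a).

For (b), let $\lambda_*$ be the last filter of $w$, and take $\omega_\lambda$ and $\sigma$ from Lemma 3.3. Let $O$ be the power series ring in the variables $a_{\lambda,\omega}-\mathbf 1_{\{\omega=\omega_\lambda\}}$ and $b_{\lambda,\omega}-\mathbf 1_{\{\omega=\omega_\lambda\}}$, $\omega\in T_\lambda$.

We solve (3.2) layer by layer. Consider a node with last filter $\lambda$ and radicands $A_{\lambda,x}(y)B_{\lambda,x}(y')$. Here $(y,y')=(f_i,f_i')$ in the first layer, and otherwise $y=y'$ is the signal of the parent. Suppose that $\widehat y(\omega)$ and $\widehat{y'}(-\omega)$ are units for $\omega\in T_\lambda$. Then the radicands have the form

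$$
c^2\Bigl(1+\sum_{\theta\neq0}X_\theta e_\theta(x)\Bigr)\Bigl(1+\sum_{\theta\neq0}Y_\theta e_{-\theta}(x)\Bigr),
$$

where $c$ is a unit independent of $x$, $\theta$ ranges over $T_\lambda-\omega_\lambda$, and

$$
X_\theta=\frac{a_{\lambda,\omega_\lambda+\theta}\,\widehat y(\omega_\lambda+\theta)}{a_{\lambda,\omega_\lambda}\,\widehat y(\omega_\lambda)},\qquad Y_\theta=\frac{b_{\lambda,\omega_\lambda+\theta}\,\widehat{y'}(-\omega_\lambda-\theta)}{b_{\lambda,\omega_\lambda}\,\widehat{y'}(-\omega_\lambda)}.
$$

Thus $c$ times an expression of the form (3.3) solves the equations of this node, for any sign pattern.

At every node other than $w$, use the pattern $1-2\cdot\mathbf 1_{\{0\}}$. Its Fourier coefficients are $1-2/M$ and $-2/M$, so all Fourier coefficients of the node's signal are units. The construction starts by (A1) and continues through all layers. It also shows that $Q_{\lambda,x}(u_v)$ is a unit for $v\ne w$.

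At $w$, use the pattern $\sigma$. There, $X_\theta$ and $Y_\theta$ are unit multiples of the variables $a_{\lambda_*,\omega_0+\theta}$ and $b_{\lambda_*,\omega_0+\theta}$, so they can replace these variables as formal coordinates of $O$. After removing the unit $c$ and setting $a_{\lambda,\omega_\lambda}=b_{\lambda,\omega_\lambda}=1$, we are in the situation of Lemma 3.3. Hence $\prod_IQ_{\lambda,x}(u_w)$ is not a square in $O$. ∎

For frequency bands $\Omega_\lambda\subseteq G$, let $\mathcal G_\Omega$ be the linear space of filter banks with $\operatorname{supp}\widehat{g_\lambda}\subseteq\Omega_\lambda$. We equip it with Lebesgue measure.

**Theorem 3.5.** Let $T_\lambda\subseteq\Omega_\lambda\setminus\{0\}$ be aperiodic, and let $f_1,\dots,f_N\in\mathbb C^G$. Suppose that, for every $\lambda$, the $\widehat{f_i}$ have no zeros on $T_\lambda$, and no two of the signals $\sum_{\omega\in T_\lambda}\widehat{f_i}(\omega)e_\omega$ agree up to a translation and a scalar factor. Then $(f_1,\dots,f_N)$ is free for the family $\mathcal G_\Omega$. In particular, for almost every bank in $\mathcal G_\Omega$ and at every depth, all minors of the matrices

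$$
\bigl((U[q]f_i)(x)\bigr)_{i,\,(q,x)}\qquad\text{and}\qquad\bigl(\|U[q]f_i\|_1\bigr)_{i,\,q}
$$

are nonzero.

*Proof.* With $f_i'=\overline{f_i}$, conditions (A1) and (A2) hold. For two vectors with the same $i$, (A2) follows from aperiodicity.

Let $P$ be a test polynomial, and regard $\operatorname{Nm}(P)$ as a polynomial in $a_{\lambda,\omega},b_{\lambda,\omega}$, $\omega\in\Omega_\lambda$. By Proposition 3.4 and Lemma 2.3(a), it is nonzero even after the variables with $\omega\notin T_\lambda$ are set to zero. Its restriction to $b=\overline a$ is thus a nonzero polynomial in $\Re a$ and $\Im a$, and it vanishes only on a null set. Lemma 2.3(b) shows that the tuple is free.

Since $\|U[q]f_i\|_1=\sum_x(U[q]f_i)(x)$, distinct entries of either matrix involve disjoint sets of neurons. Every minor is therefore a test polynomial, and there are countably many minors. ∎

By Cover's function-counting theorem [2], the translation-invariant coefficients $\|U[q]f\|_1$ then realize exactly $2\sum_{j<|\mathcal Q|}\binom{N-1}{j}$ dichotomies of the $N$ signals. For $N\ge2$, two filters and depth $\lceil\log_2N\rceil$ suffice to realize all of them.

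### 3.3 Rectifiable sets and sparse signals

We now pass from finite sets to general datasets.

**Theorem 3.6.** Let $E\subseteq\mathbb C^G$ be a dataset, for instance a countably $\mathcal H^s$-rectifiable set of positive measure. Let $\Omega_\lambda\subseteq G\setminus\{0\}$, $\lambda\in\Lambda$. The following are equivalent.

(a) For every $\lambda\in\Lambda$:

- (C1) $\Omega_\lambda\cap\operatorname{supp}\widehat f$ is aperiodic for $\mathcal H^s$-almost every $f\in E$;
- (C2) $\mathcal H^s(\{f\in E:\widehat f|_{\Omega_\lambda}\in\mathbb Cv\})=0$ for every $v\in\mathbb C^{\Omega_\lambda}$.

(b) Almost every bank in $\mathcal G_\Omega$ gives full capacity on $E$. That is, for every depth and every $\chi$,

$$
\mathcal{SC}^s(\Phi^+)=2\kappa\sum_{n=1}^{n_{\mathrm d}}L^n,\qquad \mathcal{SC}^s(\Phi)=\mathcal{SC}^s(\Phi^0)+2\kappa\sum_{n=1}^{n_{\mathrm d}}L^n .
$$

(c) $\mathcal{SC}^s(\Phi^+)=2M|\mathcal Q|$ for some bank in $\mathcal G_\Omega$, some depth, and some $\chi$.

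*Proof.* Assume (a), and let $E'\subseteq E$ have positive measure. There are finitely many possible spectra. After shrinking $E'$, we may therefore assume that each $T_\lambda=\Omega_\lambda\cap\operatorname{supp}\widehat f$ is independent of $f\in E'$ and aperiodic.

Fix $f_j\in E'$. A signal $f_i\in E'$ agrees with $f_j$ on the band $T_\lambda$, up to a translation and a scalar, only if $\widehat{f_i}|_{\Omega_\lambda}$ lies on one of $M$ complex lines. By (C2) and Tonelli's theorem, almost every tuple in $(E')^N$ satisfies the hypotheses of Theorem 3.5 and is free. Lemma 3.1 gives (b).

Taking $\widehat\chi=1$ shows that (b) implies (c).

Suppose that (C1) fails. Then, on a set of positive measure, $\Omega_\lambda\cap\operatorname{supp}\widehat f$ lies in a fixed coset of a proper subgroup $H$. Choose $y\ne0$ with $e_\theta(y)=1$ for all $\theta\in H$. On that set, $(U[\lambda]f)(y)=(U[\lambda]f)(0)$ for every bank in $\mathcal G_\Omega$. If instead (C2) fails, then $U[\lambda]f$ lies on a fixed ray for all $f$ in a set of positive measure. In both cases the $M|\mathcal Q|$ neurons satisfy a nontrivial linear relation on a set of positive measure. By (2.1), (c) fails. ∎

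**Corollary 3.6.1.** Let $\{\xi_k\}$ be a finite dictionary in which any $s$ vectors are linearly independent. Let $E$ be the union of the spaces $E_\Sigma=\operatorname{span}_{\mathbb C}\{\xi_k\}_{k\in\Sigma}$, $|\Sigma|=s$, equipped with $\mathcal H^{2s}$. Let $\Omega_\lambda\subseteq G\setminus\{0\}$. Almost every bank in $\mathcal G_\Omega$ gives full capacity on $E$ if and only if, for all $\lambda$ and $\Sigma$,

$$
\Omega_\lambda\cap\bigcup_{k\in\Sigma}\operatorname{supp}\widehat{\xi_k}\ \text{ is aperiodic}\qquad\text{and}\qquad\operatorname{rank}\bigl(\widehat{\xi_k}(\omega)\bigr)_{\omega\in\Omega_\lambda,\,k\in\Sigma}\ge2 .
$$

*Proof.* Almost every $f\in E_\Sigma$ has spectrum $\bigcup_{k\in\Sigma}\operatorname{supp}\widehat{\xi_k}$. Under a complex-linear map, all complex lines have null preimages if and only if the map has rank at least two. The two conditions are thus (C1) and (C2). ∎

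The sets in the first condition are the sets $H_{\lambda,S}$ of [8]. For the monomial $z^d$ studied there, the features of layer $n$ on $E_\Sigma$ are homogeneous polynomials of degree $d^n$ in $s$ variables. By (2.1), the capacity is then at most

$$
4\sum_{n=0}^{n_{\mathrm d}}\binom{s-1+d^n}{s-1},
$$

however many filters are used. With the modulus, the intrinsic dimension imposes no such limit.

**Remark 3.7.** The bands in Theorem 3.5 may contain the zero frequency. Hence (b) holds for arbitrary bands, including unconstrained filters, whenever (a) holds for $\Omega_\lambda\setminus\{0\}$. The qualification "almost every" cannot be dropped. With real filters and real data, $\Phi$ is piecewise linear, and (2.1) bounds its capacity by $2M$ at every depth.

The resulting design criterion is to choose bands that satisfy (C1) and (C2), and to draw the filters from any density on $\mathcal G_\Omega$. No further adaptation to the data can increase the capacity. This statement concerns exact linear separability and gives no bound on the margin.

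### 3.4 Tight frames

Tightness is an algebraic constraint on the filters, so Theorem 3.6 does not address it. We now keep the magnitudes $|\widehat{g_\lambda}|$ fixed, which preserves the frame bounds, and vary only the phases.

**Theorem 3.8.** Let $\{g_\lambda\}$ be a filter bank and $E\subseteq\mathbb C^G$ a dataset. Suppose that, for every $\lambda$, there are four consecutive nonzero frequencies $j_\lambda,\dots,j_\lambda+3$ such that

- $\widehat{g_\lambda}$ has no zero at these frequencies, and neither does $\widehat f$ for almost every $f\in E$;
- the ratio $\widehat f(j_\lambda+1)/\widehat f(j_\lambda)$ takes each value only on a null subset of $E$.

Then, for almost every $\vartheta\in\mathbb R^{\Lambda\times G}$, the filters with Fourier transforms $e^{i\vartheta_{\lambda,\omega}}\widehat{g_\lambda}(\omega)$ give full capacity on $E$.

*Proof.* For almost every tuple in $E^N$ and every $\lambda$, the four Fourier coefficients of each $f_i$ are nonzero, and the numbers $(\widehat{f_i}(j_\lambda+1)/\widehat{f_i}(j_\lambda))^M$ are pairwise distinct. By Lemma 3.1, it suffices to show that such a tuple is free. Set $f_i'=\overline{f_i}$ and let $P$ be a test polynomial.

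Let $Z$ be the linear space of pairs $(a,b)$ in which $a_\lambda$ is supported on $\{j_\lambda,j_\lambda+1\}$ and $b_\lambda$ on $\{j_\lambda+2,j_\lambda+3\}$. We first show that $\operatorname{Nm}(P)$ does not vanish identically on $Z$. Put $\tilde a_{\lambda,\omega}=a_{\lambda,\omega-1}$ and $\tilde b_{\lambda,\omega}=b_{\lambda,\omega+1}$. The corresponding linear forms satisfy

$$
\tilde A_{\lambda,x}(e_1u)=e_1(x)A_{\lambda,x}(u),\qquad \tilde B_{\lambda,x}(e_1u)=e_1(x)B_{\lambda,x}(u).
$$

Multiplying all inputs and all node signals by $e_1$ therefore turns (3.2) for $(a,b)$ into (3.2) for $(\tilde a,\tilde b)$. Both $\tilde a_\lambda$ and $\tilde b_\lambda$ are supported on the aperiodic set $T_\lambda=\{j_\lambda+1,j_\lambda+2\}$, and the inputs $(e_1f_i,e_1f_i')$ satisfy (A1) and (A2). By Proposition 3.4, the network algebra over the function field of $Z$ is a field. Lemma 2.3(a) gives the claim.

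Now consider the Laurent polynomial $z\mapsto\operatorname{Nm}(P)(\widehat g\,z,\overline{\widehat g}/z)$ in $z=(z_{\lambda,\omega})$, with entrywise operations. Suppose that it is zero. By homogeneity,

$$
\operatorname{Nm}(P)\bigl(\tau\,\widehat g\,z,\ \tau\,\overline{\widehat g}/z\bigr)=0\qquad\text{for all }\tau\text{ and }z .
$$

For arbitrary nonzero $\zeta_{\lambda,\omega}$, take $z_{\lambda,\omega}=\zeta_{\lambda,\omega}/\tau$ at the first two of the four frequencies, $z_{\lambda,\omega}=\tau\zeta_{\lambda,\omega}$ at the last two, and $z_{\lambda,\omega}=1$ elsewhere. Letting $\tau\to0$ shows that $\operatorname{Nm}(P)$ vanishes on a dense subset of $Z$, a contradiction.

The Laurent polynomial is thus nonzero at $z=e^{i\vartheta}$ for almost every $\vartheta$. Lemma 2.3(b) completes the proof. ∎

Under these hypotheses, tightness costs no capacity. An arbitrarily small change of phases turns a tight frame into a tight frame of full capacity.

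### 3.5 Wavelets

Finally, we fix the filters completely and let the embedding of the data vary. Let $M$ be even and $h=M/2$. For filters with $\widehat{g_\lambda}(h)\ne0$, define

$$
m_\lambda(\omega)=\frac{\widehat{g_\lambda}(h+\omega)}{\widehat{g_\lambda}(h)}+\overline{\left(\frac{\widehat{g_\lambda}(h-\omega)}{\widehat{g_\lambda}(h)}\right)} .
$$

Let $V\subseteq\mathbb C^G$ be the space of zero-mean signals whose spectrum avoids the zeros of all $m_\lambda$. We impose two conditions, which can be checked directly and do not involve the depth.

- (W1) $\widehat{g_\lambda}(0)=0$ and $\widehat{g_\lambda}(h)\ne0$ for all $\lambda$.
- (W2) The $2LM$ functionals $u\mapsto(u*g_\lambda)(x)$ and $u\mapsto(u*\overline{g_\lambda})(x)$ are pairwise linearly independent on $V$.

**Theorem 3.9.** Assume (W1) and (W2). Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, and let $E\subseteq\mathbb K^r$ be a dataset with $\mathcal H^s(E\cap\mathbb Kc)=0$ for every $c\in\mathbb K^r$. Then $\Phi\circ\Xi$ has full capacity on $E$ for almost every $\Xi\in\mathbb K^{M\times r}$.

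*Proof.* Almost every tuple $(c_1,\dots,c_N)\in E^N$ consists of pairwise linearly independent vectors. Fix such a tuple. Set $a=\widehat g$, $b=\overline a$, $f_i=\Xi c_i$, and $f_i'=\Xi'\overline{c_i}$. Here $\Xi$ and $\Xi'$ are matrices of indeterminates, equal if $\mathbb K=\mathbb R$ and independent if $\mathbb K=\mathbb C$. Let $K$ be the field they generate over $\mathbb C$.

It suffices to show that $\mathcal A\otimes_SK$ is a field. Indeed, by Lemma 2.3(a), the norm of each test polynomial is then nonzero at $\Xi'=\overline\Xi$ for almost every $\Xi$. The tuple is free by Lemma 2.3(b), and Lemma 3.1 applies.

We use Lemma 3.2. The functionals in (W2) are $A_{\lambda,x}$ and $B_{\lambda,x}$. The linear forms $A_{\lambda,x}(\Xi c_i)$ and $B_{\lambda,x}(\Xi'\overline{c_i})$ are tensor products of these functionals with $c_i$ or $\overline{c_i}$. They are therefore pairwise non-proportional, which gives (a).

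For (b), choose $\ell\in\mathbb R^r$ with $\ell^{\mathsf T}c_i\ne0$ for all $i$. Let $O$ be the power series ring in the entries of $\Xi-e_h\ell^{\mathsf T}$ and $\Xi'-e_h\ell^{\mathsf T}$, with maximal ideal $\mathfrak m$. Up to nonzero constants, each input pair has the form

$$
\bigl(e_h(1+\rho),\ e_h(1+\rho')\bigr),\qquad \rho,\rho'\in\mathfrak m^G .
$$

A node with last filter $\lambda$ and such an input pair has unit radicands. Its equations are solved by a nonzero constant times $\sigma(1+\rho'')$, where $\sigma$ is any sign pattern, $\rho''\in\mathfrak m^G$, and

$$
2\,\widehat{\rho''}(\omega)\equiv\frac{\widehat{g_\lambda}(h+\omega)}{\widehat{g_\lambda}(h)}\,\widehat\rho(\omega)+\overline{\left(\frac{\widehat{g_\lambda}(h-\omega)}{\widehat{g_\lambda}(h)}\right)}\,\widehat{\rho'}(\omega)\pmod{\mathfrak m^2}. \tag{3.8}
$$

At every node other than $w$, take $\sigma=e_h$. The children of these nodes again have inputs of the stated form, so their radicands are units. At $w=(i,(\lambda_1,\dots,\lambda_n))$, take $\sigma=1$. Then $u_w$ is a constant multiple of $1+\rho_w$ with $\rho_w\in\mathfrak m^G$.

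For any $v\in V$, the variables can be given values at which the $i$th input has $\rho=\rho'=v$. By (3.8), the linear part of $\rho_w$ at these values has Fourier transform $2^{-n}m_{\lambda_1}\cdots m_{\lambda_n}\widehat v$. The range of this linear part thus contains $V$.

Since $\widehat{g_\lambda}(0)=0$, the elements $A_{\lambda,x}(u_w)$ and $B_{\lambda,x}(u_w)$ are constant multiples of $A_{\lambda,x}(\rho_w)$ and $B_{\lambda,x}(\rho_w)$. They lie in $\mathfrak m$, and by (W2) their linear parts are pairwise linearly independent. Hence they are pairwise non-associate primes of $O$, and no nonempty product of them is a square. ∎

**Corollary 3.9.1.** Let $M\ge6$ be even. Suppose that each $\widehat{g_\lambda}$ is positive on $\{1,\dots,h\}$ and zero elsewhere, and that no two of them are proportional on $\{1,\dots,h-1\}$. Then the network has full capacity on $\mathbb R^M$ and on $\mathbb C^M$. For $2\le s\le M$, it also has full capacity on the real or complex $s$-sparse signals of almost every dictionary of any given size $r\ge s$. In particular, on $\mathbb R^M$,

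$$
\mathcal{SC}^M(\Phi)=2\kappa\,(1+L+\dots+L^{n_{\mathrm d}}).
$$

*Proof.* Condition (W1) holds, and each $m_\lambda$ vanishes only at $h$. So $V$ consists of the signals whose spectrum avoids $0$ and $h$. On $V$, the forms $A_{\lambda,x}$ involve exactly the frequencies $1,\dots,h-1$, and the forms $B_{\lambda,x}$ involve exactly their negatives.

If $A_{\lambda,x}$ and $A_{\lambda',x'}$ are proportional on $V$, comparing phases at the frequencies $1$ and $2$ gives $x=x'$. The hypothesis then gives $\lambda=\lambda'$. The same argument applies to the $B_{\lambda,x}$, so (W2) holds.

Apply Theorem 3.9 to $E=\mathbb K^M$ and to the union of the $s$-dimensional coordinate subspaces of $\mathbb K^r$. Almost every $\Xi$ is injective on each of these subspaces, and hence identifies its null sets with those of its image. By (2.1), the capacities of $\Phi\circ\Xi$ on $E$ are those of $\Phi$ on $\Xi E$. Finally, $\mathcal{SC}^M(\Phi^0)=2\kappa$ on $\mathbb R^M$. ∎

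The corollary covers the sampled generalized Morse wavelets

$$
\widehat{g_\lambda}(\omega)=(\alpha_\lambda\omega)^\beta e^{-(\alpha_\lambda\omega)^\gamma},\qquad1\le\omega\le h,
$$

for all $\beta,\gamma>0$ and all distinct scales $\alpha_\lambda>0$, because the ratio $\widehat{g_\lambda}(2)/\widehat{g_\lambda}(1)$ determines $\alpha_\lambda$. The case $\gamma=1$ gives the Cauchy wavelets. On these datasets, no bank of $L$ filters yields a modulus scattering network of larger separation capacity, at any depth.

## A Aperiodic subsets of cyclic groups

**Lemma A.1.** Let $T\subseteq G\setminus\{0\}$ be aperiodic. There are $\omega_0,\omega_0+\delta\in T$, a divisor $m$ of $M$, and an integer $1\le k<m/2$ such that $\gcd(\delta,m)=1$ and $\omega_0\equiv k\delta\pmod m$. They can be chosen so that $\delta$ has order $m$ in $G$ if $M=2m$.

*Proof.* We first find $\omega,\omega'\in T$ and $m\mid M$ such that $\omega$ and $\omega'$ are nonzero modulo $m$ and $\omega'-\omega$ is coprime to $m$.

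For a prime $p\mid M$, let $M_p$ be the largest power of $p$ dividing $M$. For $\omega\in T$, let $\mathcal P(\omega)$ be the set of primes $p\mid M$ with $M_p\nmid\omega$. It is nonempty because $\omega\ne0$. If there are $\omega,\omega'\in T$ and $p\in\mathcal P(\omega)\cap\mathcal P(\omega')$ with $\omega\not\equiv\omega'\pmod p$, take $m=M_p$.

Otherwise, fix a prime $p\mid M$. All $\omega\in T$ with $p\in\mathcal P(\omega)$ are congruent modulo $p$, and all other elements of $T$ are divisible by $p$. Since $T$ is not contained in a coset of $pG$, both kinds of elements occur, and those of the first kind are nonzero modulo $p$. In particular, no prime belongs to all the sets $\mathcal P(\omega)$, so these nonempty sets do not form a chain. Choose $\omega,\omega'$ and primes $p\in\mathcal P(\omega)\setminus\mathcal P(\omega')$ and $p'\in\mathcal P(\omega')\setminus\mathcal P(\omega)$. Then $m=pp'$ has the required properties.

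Put $\delta=\omega'-\omega$. Its order in $G$ is a multiple of $m$. If $M=2m$ and this order is not $m$, then $\delta$ generates $G$, and we replace $m$ by $M$.

Finally, write $\omega\equiv k\delta$ and $\omega'\equiv(k+1)\delta$ modulo $m$, where $1\le k\le m-2$. Exchanging $\omega$ and $\omega'$ replaces $(\delta,k)$ by $(-\delta,m-1-k)$. We may therefore assume $k\le(m-1)/2$ and take $\omega_0=\omega$. ∎
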